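\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\FFDq}{\mathsf{FFDq}}

\title{On an additive upper bound for $q$BP that does not depend on $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $q$-times bin packing ($q$BP), the input $D_q$ consists of $q$ copies of a multiset $D$ of $n$ items, and no bin may hold two copies of one item. The known guarantees for the generalizations of First Fit Decreasing and of the Karmarkar--Karp algorithm have additive terms proportional to $q$. When $\OPT(D)$ is small, such a term is as large as the optimum itself.

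We give a randomized algorithm, with expected running time polynomial in $q$ and the encoding length of $D$, that uses at most
\[
\OPT(D_q)+O\bigl(\log(2\,\OPT(D))\bigr)
\]
bins for every $D$ and every $q$. The additive term depends on neither $q$ nor $n$, and it has the order of the Hoberg--Rothvoss bound for a single copy.

We also prove two lower bounds on instances with bounded $\OPT(D)$. An algorithm that irrevocably packs the copies one after another without knowing $q$, as $\FFDq$ does, can be forced to waste $\Omega(\sqrt n)$ bins for infinitely many $q$. Attaining the fractional optimum exactly can require $q=n^{(1/2+o(1))n}$ copies, which matches the known upper bound up to the $o(1)$ term.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

An instance of \emph{$q$-times bin packing} ($q$BP) consists of a multiset $D$ of $n$ item sizes, a bin capacity $S$ and an integer $q\ge1$. We look for the fewest bins of capacity $S$ that can be filled so that:
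\begin{enumerate}
\item[C1:] no bin holds two copies of the same item, and
\item[C2:] every item lies in $q$ bins.
\end{enumerate}
The optimal number of bins is denoted by $\OPT(D_q)$.

The problem comes from fair electricity distribution \cite{BLS,BRS24,BRS26}. Items are households, $S$ is the supply, and each bin is a time slot. A packing with $m$ bins connects every household for a fraction $q/m$ of the time. The purpose of taking $q$ large is to bring this fraction close to its best possible value $1/\LP(D)$, where $\LP(D)$ is the value of the configuration linear program.

The existing guarantees do not reflect this purpose, because their additive terms grow with $q$. Baghel \cite{Baghel} studies $\FFDq$, which runs First Fit on $q$ consecutive sorted copies of $D$, and gives the bound $\frac{11}{9}\OPT(D_q)+3q$ in special cases. Baghel, Ravsky and Segal-Halevi \cite{BRS24,BRS26} obtain $\OPT(D_q)+O(q\log^2\OPT(D))$ by linear programming. If the supply covers a constant fraction of the demand, then $\OPT(D_q)=\Theta(q)$, and both additive terms have the order of the optimum. This raises the question of whether an efficient algorithm must pay a rounding error for each copy of $D$. We show that it need only pay once. Our contributions are the following.
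\begin{itemize}
\item For every $D$ and $q$, a packing with at most
\[
q\,\LP(D)+O\bigl(\log(2\,\LP(D))\bigr)\ \le\ \OPT(D_q)+O\bigl(\log(2\,\OPT(D))\bigr)
\]
bins can be found in expected time polynomial in $q$ and the encoding length of $D$ (Theorem~\ref{thm:main}). In particular, when the supply covers a constant fraction of the demand, only a constant number of time slots is wasted.

\item Such a guarantee requires knowing $q$ in advance. For infinitely many $n$ there is an instance with $n$ items and $\LP(D)=3$ on which every algorithm that irrevocably packs one copy after another, without knowing $q$, exceeds the optimum by $\Omega(\sqrt n)$ bins for infinitely many $q$ (Theorem~\ref{thm:online}).

\item The least $q$ with $\OPT(D_q)=q\,\LP(D)$ is $n^{(1/2+o(1))n}$ in the worst case (Theorem~\ref{thm:exact}). The upper bound is from \cite{BRS24}, where the lower bound $n-1$ is proved and a matching one is asked for.
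\end{itemize}

Section~\ref{sec:lit} reviews earlier results and the sources of our tools, and Section~\ref{sec:def} fixes notation. Section~\ref{sec:upper} proves the upper bound, Section~\ref{sec:lower} proves the two lower bounds, and Section~\ref{sec:conc} lists open questions.

\section{Literature Review}
\label{sec:lit}

For classical bin packing, First Fit Decreasing uses at most $\frac{11}{9}\OPT+\frac69$ bins, and this is tight \cite{Dosa}. Karmarkar and Karp \cite{KK} obtained the additive error $O(\log^2\OPT)$. Using discrepancy theory, Rothvoss \cite{Rothvoss} reduced it to $O(\log\OPT\log\log\OPT)$, and Hoberg and Rothvoss \cite{HR} to $O(\log\OPT)$. The gap $\OPT-\LP$ was recently shown to be unbounded \cite{OpenAI,DA}. Ripatti \cite{Ripatti} constructs instances where it is $\Omega(\sqrt{\log\LP/\log\log\LP})$. So the additive term in Theorem~\ref{thm:main} cannot be replaced by a constant, already for $q=1$.

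For $q$BP, repeating a Hoberg--Rothvoss packing $q$ times gives the additive error $O(q\log(2\,\OPT(D)))$. The algorithm of Doron-Arad, Kulik and Shachnai \cite{DKS} for partition matroid constraints also applies, with error $O(M/(\ln\ln M)^{1/17})$ for $M=\OPT(D_q)$. The algorithm $\FFDq$ can use $\frac76\OPT(D_q)+1$ bins \cite{BRS24}.

Several of our tools adapt known ideas. Lemma~\ref{lem:prefix} is an exchange argument of the Gale--Ryser type \cite{Ryser}. Rounding a fractional packing while controlling prefix counts follows \cite{EPR,Rothvoss,HR}, and dropping a constraint once it becomes sparse goes back to Beck and Fiala \cite{BF}. Lemma~\ref{lem:halve} is a partial coloring lemma in the style of Lovett and Meka \cite{LM}. Its proof uses the potential method of Levy, Ramadas and Rothvoss \cite{LRR}, with a quadratic correction as in Bansal, Laddha and Vempala \cite{BLV}. The algorithm of \cite{HR} is called once as a subroutine. Theorem~\ref{thm:exact} is a reduction from the threshold gates of H{\aa}stad \cite{Hastad} and Alon and V\~u \cite{AV}.

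\section{Definitions and Notations}
\label{sec:def}

Unless stated otherwise, we scale the capacity to $S=1$. The items are $[n]=\{1,\dots,n\}$, with rational sizes $1\ge d_1\ge\dots\ge d_n>0$. Thus $[j]$ is the set of the $j$ largest items. We write $d(X)=\sum_{i\in X}d_i$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A \emph{configuration} is a set $B\subseteq[n]$ with $d(B)\le1$. Let
\[
\lambda=\LP(D)=\min\Bigl\{\sum_Bx_B:\ x\ge0,\ \sum_{B\ni i}x_B\ge1\text{ for all }i\in[n]\Bigr\},
\]
where $B$ ranges over configurations. Then $\max(1,d([n]))\le\lambda\le\OPT(D)$ and $q\lambda\le\OPT(D_q)$.

A feasible solution of value at most $\lambda+1/q$, with at most $n$ nonzero entries, can be found in time polynomial in $q$ and the encoding length of $D$. This is the standard method of \cite{KK}: the ellipsoid method is run on the dual, with the approximation scheme for $0/1$ knapsack \cite{IK} as the separation oracle.

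The \emph{Gilmore--Gomory relaxation} of a classical instance is the analogous program in which an item may be repeated within a bin and is demanded with its multiplicity.

\begin{theorem}[Hoberg and Rothvoss {\cite[Theorem 2]{HR}}]\label{thm:HR}
Suppose that the Gilmore--Gomory relaxation of a classical bin packing instance has value at most $m$, where $m\ge2$. Then a packing with $m+O(\log m)$ bins can be computed in expected time polynomial in the length of the input, with all copies of items listed.
\end{theorem}

\section{$q$BP Upper Bound For All Cases}
\label{sec:upper}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, for every $D$ and every $q\ge1$, returns a packing satisfying C1 and C2 with at most $q\lambda+O(\log(2\lambda))$ bins. Its expected running time is polynomial in $q$ and the encoding length of $D$.
\end{theorem}

The algorithm repeatedly halves the number of fractional variables in a solution of the linear program. There are about $\log n$ halvings, so we cannot afford to lose even one bin in each. We therefore take items out of the rounding process in two ways. Items far down the sorted list are later placed by a flow. Items that occur in few of the remaining configurations are later placed by Theorem~\ref{thm:HR}; they have few copies left, so violations of C1 are cheap to repair. The errors on all other items form geometric series.

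\subsection{Three lemmas}

The first lemma shows that we only have to control how many copies of the $j$ largest items are packed, for each $j$.

\begin{lemma}\label{lem:prefix}
If configurations $B_1,\dots,B_m$ satisfy $\sum_b|B_b\cap[j]|\ge qj$ for every $j\in[n]$, then a $q$BP packing with at most $m$ bins can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $j$ be the first item that lies in fewer than $q$ bins. By the hypothesis, some item $i<j$ lies in more than $q$ bins. Hence some bin contains $i$ and not $j$. Replace $i$ by $j$ there. The bin remains a configuration. The hypothesis still holds, because all items before $j$ lie in at least $q$ bins and the sums for $j,j+1,\dots,n$ are unchanged. After at most $nq$ replacements every item lies in at least $q$ bins. Delete the surplus copies.
\end{proof}

\begin{example}
Let $D=\{0.5,0.4,0.3\}$ and $q=2$. Three bins $\{1,2\}$ give the sums $3,6,6$, which are at least $2,4,6$. Two replacements turn them into $\{1,2\},\{1,3\},\{2,3\}$.
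\end{example}

\begin{definition}
For a vector $v$, let $\varphi_v(x)=\sum_B\bigl(v_Bx_B+8v_B^2\,x_B(1-x_B)\bigr)$. A \emph{monitor} is a finite sum $\Phi(x)=\sum_vc_v\,e^{\varphi_v(x)}$ in which every $c_v>0$ and every $\|v\|_2\le1/8$.
\end{definition}

If some coordinates are fixed, a monitor remains a monitor in the others. The next lemma says that keeping a monitor from growing costs no more than one linear equation.

\begin{lemma}\label{lem:halve}
Let $N\ge32$ and $T\ge1$. Let $F$ be an ordered set with $|F|\le N$, and let $x\in[0,1]^F$. Suppose that at most $N/8$ functions are given, each linear or a monitor. In time polynomial in $N$, $T$ and the input, one can find $x'\in[0,1]^F$ with at most $N/2$ fractional coordinates such that:
\begin{enumerate}
\item[(i)] each given linear function has the same value at $x$ and $x'$;
\item[(ii)] each given monitor satisfies $\Phi(x')\le e^{1/T}\Phi(x)$;
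\item[(iii)] $\lfloor\sum_{B\in U}x'_B\rfloor\ge\lfloor\sum_{B\in U}x_B\rfloor$ for every initial segment $U$ of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale each monitor so that $\Phi(x)=1$. Put $p=\lceil T\ln N\rceil$ and $\Psi=\sum_\Phi\Phi^p$. We move a point $y$, starting at $x$. A coordinate is frozen when it is $0$ or $1$, and an initial segment is frozen when its sum is an integer. Suppose that $M>N/2$ coordinates are fractional. We claim that there is a unit vector $u$, supported on them, such that:
\begin{enumerate}
\item[(1)] $u$ has sum zero on each frozen segment;
\item[(2)] $u$ is orthogonal to the gradient at $y$ of each given function;
\item[(3)] $u^\top\nabla^2\Psi(y)\,u\le0$.
\end{enumerate}
The difference of two consecutive frozen segments has an integer sum, so it contains either no fractional coordinate or at least two. Thus (1) needs at most $M/2$ equations. Condition (2) needs at most $N/8<M/4$. Under (2),
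\[
u^\top\nabla^2\Psi\,u=\sum_\Phi p\,\Phi^{p-1}\,u^\top\nabla^2\Phi\,u=u^\top(Q-16\Delta)u,
\]
where $Q=\sum_vw_v\nabla\varphi_v\nabla\varphi_v^\top$, the matrix $\Delta$ is diagonal with $\Delta_{BB}=\sum_vw_vv_B^2$, and the weights $w_v$ are positive. Since $|\partial_B\varphi_v|\le2|v_B|$, we have $Q_{BB}\le4\Delta_{BB}$. Coordinates with $\Delta_{BB}=0$ do not occur in the quadratic form. On the other fractional coordinates, $\Delta^{-1/2}Q\Delta^{-1/2}$ is positive semidefinite with trace at most $4M$. So at most $M/4$ of its eigenvalues exceed $16$, and $M/4$ further equations ensure (3). There are fewer than $M$ equations in all, which proves the claim.

Choose the sign of $u$ so that $\langle u,y\rangle\ge0$. Move along $u$ by $\delta=1/(3Np^3)$, stopping earlier if a new coordinate or segment freezes. The value $\|y\|_2^2$ never decreases, and a full step raises it by at least $\delta^2$. So there are at most $N/\delta^2+2N\le3N/\delta^2$ steps. Properties (i) and (iii) hold throughout.

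The function $\Psi$ is a positive combination of terms $e^\psi$, where $\psi$ is a sum of $p$ functions $\varphi_v$. Along a step, $|\psi'|\le p/4$, $|\psi''|\le p/4$ and $\psi'''=0$, so $|(e^\psi)'''|\le p^3e^\psi/4$. By (2), (3) and Taylor's formula, a step multiplies $\Psi$ by at most $1+(p\delta)^3/2$. Even the factor $1+(p\delta)^3$ gives $\Psi(x')\le e\Psi(x)\le N$. Hence $\Phi(x')\le N^{1/p}\le e^{1/T}$.

This slack allows the conditions on the monitors to be met only up to an inverse polynomial error. We can therefore take $u$ to be a combination, with dyadic coefficients of polynomial length, of an integer basis for the solutions of the exact linear equations. Since at most $2N$ steps are shortened, all numbers have polynomial length.
\end{proof}

For vectors $x,x'$ indexed by configurations, the \emph{loss} on a set $J$ of items is $\sum_B(x_B-x'_B)|B\cap J|$.

\begin{lemma}\label{lem:control}
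Let $I$ be an interval of at most $W$ items. Let $F$ be a set of configurations with $\sum_{B\in F}|B\cap I|\le\mu W$, where $\mu\ge1$, and let $x\in[0,1]^F$. One can construct one monitor and some linear functions, at most $4\mu^{3/4}$ functions in all, with the following property. Suppose that $x'\in[0,1]^F$ preserves the linear functions and increases the monitor by a factor of at most $e$. Then the loss on $I$ is zero, and the loss on every initial segment of $I$ is at most $O(W\mu^{-1/5})$.
\end{lemma}

We call these functions a \emph{control} for $I$ with parameters $W$ and $\mu$.

\begin{proof}
Give item $i\in I$ the weight $1/W+n_i/(\mu W)$, where $n_i$ is the number of members of $F$ that contain $i$. The total weight is at most $2$. For $\varepsilon>0$, mark the empty segment, scan $I$, and mark the current initial segment whenever the weight since the last mark reaches $\varepsilon$. This gives at most $2/\varepsilon$ nonempty marks. Every initial segment exceeds the last mark it contains by weight less than $\varepsilon$. Call the marks for $\varepsilon=\mu^{-3/4}$ \emph{coarse}, and those for $\varepsilon=\mu^{-2}$ \emph{fine}.

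The linear functions are $y\mapsto\sum_By_B|B\cap J|$, for $J=I$ and for each nonempty coarse mark $J$.

For a fine mark $J$, let $R$ be its part beyond the last coarse mark it contains, and let $a_B=|B\cap R|$. Then $\max_Ba_B\le|R|\le W\mu^{-3/4}$ and $\sum_Ba_B\le W\mu^{1/4}$. Hence $\|a\|_2\le W\mu^{-1/4}$, and $v=-\mu^{1/4}a/(8W)$ has norm at most $1/8$. The monitor is $\Phi(y)=\sum_ve^{\varphi_v(y)-\varphi_v(x)}$, with one term for each fine mark.

Since $\Phi(x')\le3e\mu^2$, each $v$ satisfies $\varphi_v(x')-\varphi_v(x)\le1+\ln(3\mu^2)$. The quadratic part of $\varphi_v$ lies in $[0,1]$. So the loss on a fine mark is
\[
\langle a,x-x'\rangle=8W\mu^{-1/4}\langle v,x'-x\rangle\le8W\mu^{-1/4}\bigl(2+\ln(3\mu^2)\bigr)=O(W\mu^{-1/5}).
\]
The part of an initial segment beyond its last fine mark has $\sum n_i\le W/\mu$, so it adds at most $W/\mu$ to the loss.
\end{proof}

\subsection{The algorithm}

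Let $L=\lceil d([n])\rceil\le2\lambda$. Let $N_*$ be the least power of two that is at least $\max(c_0,L^5)$, where $c_0\ge64$ is an absolute constant chosen in Case (a) below. Put
\[
h=\min(n,N_*^2),\qquad K=\lceil1+2\ln N_*\rceil=O(\log(2\lambda)).
\]
Note that $1+\frac12+\dots+\frac1h\le K$.

Two sets of items will repair all errors. The first is $G'=\{1,1+L,1+2L,\dots\}\cap[n]$, which satisfies $|G'\cap[j]|\ge j/L$. The second, $G$, is built by scanning $j=1,\dots,h$ and including $j$ exactly when $Kd_j\,|G\cap[j-1]|<1$. For $j\in[n]$, let $g(j)=|G\cap[j]|\ge1$.

\begin{proposition}\label{prop:repair}
Each of $G$ and $G'$ fits into two bins. Every configuration $B$ satisfies
\begin{equation}\label{eq:weight}
\sum_{j\in B\cap[h]}\frac1{Kg(j)}\le2.
\end{equation}
\end{proposition}

\begin{proof}
Put item $1$ in a bin of its own. Every other item of $G'$ is at most the average of the $L$ items preceding it, so their total size is at most $d([n])/L\le1$. For $k\ge2$, the $k$th item of $G$ has size less than $1/(K(k-1))$, so these items also have total size at most $1$.

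In \eqref{eq:weight}, the items of $G$ have distinct values of $g$ and contribute at most $1$. An item $j\notin G$ contributes at most $d_j$.
\end{proof}

Take the solution of the linear program from Section~\ref{sec:def} and multiply it by $q$. Make bins from the integer parts of its entries. The configurations with a nonzero fractional part $x_B$ are called \emph{active}, and $x_B$ is their \emph{weight}.

At first all items are \emph{rigid}. To \emph{release} an item $i$ is to record its residual demand
\[
r_i=\sum_{B\text{ active},\ B\ni i}x_B
\]
and to declare it either \emph{fluid} or \emph{light}. It is then no longer rigid. Bins made earlier keep their copies of $i$.

The stages are indexed by $N=N_0,N_0/2,\dots,32$, where $N_0$ is the least power of two that is at least $\max(n,N_*)$. Let $T$ be the number of stages, and let
\[
h_N=\min\bigl(n,\max(N,N_*)^2\bigr).
\]
Stage $N$ begins with at most $N$ active configurations and has three steps.
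\begin{enumerate}
\item Release the items of $A_N=\{i:h_N<i\le h_{2N}\}$ as fluid.
\item Choose at most $N/8$ functions, according to Case (a) or Case (b) below. In Case (b), some items of $[h]$ are first released as light.
\item Order the active configurations by nonincreasing \emph{fluid room} $f(B)=1-d(B\cap[h_N])$, and apply Lemma~\ref{lem:halve}. Discard those whose weight becomes $0$. Make a bin from each one whose weight becomes $1$.
\end{enumerate}
The \emph{light room} $\ell(B)$ of an active configuration is the total size of its light items. A bin $b$ made from $B$ receives only the currently rigid items of $B$; call this set $R_b$. The bin also records the rooms $\ell_b=\ell(B)$ and $f_b=f(B)$, and the threshold $h_b=h_N$. Thus $R_b\subseteq[h_b]$ and $d(R_b)+\ell_b+f_b=1$. The initial bins have $h_b=n$. After the last stage, make a bin in the same way from each of the at most $16$ active configurations.

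We will prove the following properties, for all $j\in[n]$.
\begin{enumerate}
\item[P1] At most $q\lambda+17$ bins are made in this way.
\item[P2] $\sum_b|R_b\cap[j]|+\sum_{\text{released }i\le j}r_i\ \ge\ qj-O(j/L+Kg(j))$.
\item[P3] The fluid rooms and $O(1)$ new bins can be filled, respecting C1, so that they receive at least $\sum_{\text{fluid }i\le j}r_i-O(j/L)$ copies of items of $[j]$.
\item[P4] After that, the light rooms and $O(K)$ new bins can be filled, respecting C1, so that they receive at least $\sum_{\text{light }i\le j}r_i-O(Kg(j))$ copies of items of $[j]$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main} from P1--P4]
We obtain $q\lambda+O(K)$ configurations. For some absolute integer $c$ and all $j$, they contain at least $qj-cj/L-cKg(j)$ copies of items of $[j]$. Add $c$ copies of the two bins holding $G'$, and $cK$ copies of the two bins holding $G$. Now Lemma~\ref{lem:prefix} applies, and the number of bins is still $q\lambda+O(K)$. Since $N_0=O(n^5)$, each step, including those below, takes expected polynomial time.
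\end{proof}

\subsection{The two cases}

The functions chosen in Step 2 will always preserve $\sum_Bx_B$, which gives P1.

For P2, add to its left side the term $\sum_{B\text{ active}}x_B\,|\{i\in B\cap[j]:i\text{ is rigid}\}|$. The resulting quantity is at least $qj$ at the start. It does not decrease when items are released or bins are made. An application of Lemma~\ref{lem:halve} decreases it by the loss on the rigid items of $[j]$. So it suffices to bound the sum of these losses.

\paragraph{Case (a): $N\ge N_*$.}
The rigid items are $[h_N]$. Let $\sigma_N=d_{h_N}$. A \emph{level} is a number $\alpha\in\{1,\frac12,\frac14,\dots\}$. It is \emph{watched} in stage $N$ if $N\ge N_*$ and
\[
\sigma_{N'}\le\alpha\le N^4\sigma_{N'}\qquad\text{for some stage }N'\le N.
\]
There are $O(\log^2N)$ watched levels. A level watched in one stage is also watched in every earlier stage. We choose these functions:
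\begin{itemize}
\item the sum $\sum_Bx_B$;
\item a new control for each nonempty interval $[2^a,2^{a+1})\cap[h_N]$, with $W=2^a$ and $\mu=N$;
\item the functions $\sum_Bx_B\min(f(B),t)$, for each watched level $\alpha$ and each multiple $t\le\alpha$ of $\alpha/\lceil\sqrt N\rceil$.
\end{itemize}
Their number is $O(N^{3/4}\log N+\sqrt N\log^2N)$. We fix $c_0$ so that this is at most $N/8$.

By Lemma~\ref{lem:control}, only the interval containing $j$ contributes to the loss, and it contributes $O(jN^{-1/5})$. Over all stages of this case, the total is $O(jN_*^{-1/5})=O(j/L)$.

\paragraph{Case (b): $N<N_*$.}
Here $h_N=h$ and $A_N=\emptyset$. For each $a\ge0$, cut the interval $\{j\le h:2^a\le g(j)<2^{a+1}\}$ into consecutive \emph{blocks} of $K2^a$ items, the last of which may be shorter. Each of these blocks $I$, including the last, gets the width $W_I=K2^a$. So
\[
W_I\le Kg(j)<2W_I\qquad\text{for }j\in I.
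\]
The \emph{load} of $I$ is $\sum_{B\text{ active}}|B\cap I|/W_I$. Loads never increase. By \eqref{eq:weight}, their sum is at most $4N$.

Let $\mu_0=2^{40}$. Release as light the items of every rigid block whose load is at most $\mu_0$. Such a block satisfies
\begin{equation}\label{eq:light}
\sum_{i\in I}r_i\le\mu_0W_I.
\end{equation}
Then choose these functions:
\begin{itemize}
\item A control for each rigid block $I$, with $W=W_I$ and with $\mu$ equal to its load rounded up to a power of two. If the previous stage also belongs to Case (b) and gave $I$ the same $\mu$, we keep the old control, with the integral coordinates fixed. Otherwise we construct a new one.
\item The total weight of each \emph{group}, where the groups are obtained by sorting the active configurations by light room and cutting the list into runs of $32$ (the last may be shorter).
\end{itemize}
The parameters $\mu$ sum to at most $8N$ and each exceeds $\mu_0$. So the controls have at most $4\mu_0^{-1/4}\cdot8N=N/32$ functions. There are at most $N/32$ groups.

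During the life of a control, its linear functions are preserved and its monitor grows by a factor of at most $(e^{1/T})^T=e$. Lemma~\ref{lem:control} therefore bounds the loss over its entire life, however many stages that takes. Only the block $I$ containing $j$ contributes, and its controls have distinct powers of two as their parameters $\mu$. The total loss in this case is at most
\[
\sum_{\mu=1,2,4,\dots}O(W_I\mu^{-1/5})=O(Kg(j)).
\]
This proves P1 and P2.

\subsection{The fluid items}

The fluid items are $h+1,\dots,n$. The next lemma says that all stages together cost them only a constant number of bins.

\begin{lemma}\label{lem:fluid}
There is an absolute integer $c_1$ such that, after the last bins are made, every set $X$ of fluid items satisfies
\[
\sum_b\min\bigl(f_b,\,d(X\setminus[h_b])\bigr)\ \ge\ \sum_{i\in X}d_ir_i-c_1\min(1,d(X)).
\]
\end{lemma}

\begin{proof}
Fix $X$ and put $\theta_N=\min(1,d(X\setminus[h_N]))$. This number starts at $\theta_{2N_0}=0$ and never decreases as the stages proceed. We follow the quantity
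\[
Z=\sum_b\min\bigl(f_b,d(X\setminus[h_b])\bigr)+\sum_{B\text{ active}}x_B\min(f(B),\theta_N)-\sum_{\text{released }i\in X}d_ir_i .
\]
It starts at $0$, and making bins does not decrease it. Let $\mathrm{gain}_N$ be its increase in Step 1 of stage $N$, when the threshold moves from $h_{2N}$ to $h_N$. Let $\mathrm{drop}_N$ be its decrease in Step 3. We must show that $\sum_N(\mathrm{drop}_N-\mathrm{gain}_N)\le O(\min(1,d(X)))$.

\paragraph{Part 1: one stage.}
Since $f(B)\le1$, we have $\min(f(B),\theta_N)=\min(f(B),d(X\setminus[h_N]))$. In Step 1, both arguments on the right grow by at least $d(B\cap X\cap A_N)$. The last sum in $Z$ grows by exactly $\sum_Bx_B\,d(B\cap X\cap A_N)$. Hence $\mathrm{gain}_N\ge0$.

Consider the configurations that are active at the start of stage $N$. Let $m_N^-(t)$, $m_N(t)$ and $m_N^+(t)$ be the total weight of those with fluid room greater than $t$, taken before Step 1, after Step 1 and after the rounding, respectively. Write $\{z\}=z-\lfloor z\rfloor$. Lemma~\ref{lem:halve}(iii) gives
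\begin{equation}\label{eq:drop}
\mathrm{drop}_N=\int_0^{\theta_N}(m_N-m_N^+)\,dt,\qquad m_N-m_N^+\le\{m_N\}-\{m_N^+\}<1.
\end{equation}
Define
\[
\Pi_N=\int_0^{\theta_N}\{m_N^+\}\,dt\in[0,\theta_N],\qquad \mathrm{flux}_N=\int_0^{\theta_N}(m_N-m_N^-)\,dt,
\]
with $\Pi_{2N_0}=0$. Fluid rooms only grow in Step 1, so $m_N\ge m_N^-$, and therefore $\{m_N\}\le\{m_N^-\}+m_N-m_N^-$. For $N<N_0$, the functions $m_N^-$ and $m_{2N}^+$ differ by an integer at each $t$. Substituting in \eqref{eq:drop} yields
\begin{equation}\label{eq:tele}
\mathrm{drop}_N\le(\Pi_{2N}-\Pi_N)+(\theta_N-\theta_{2N})+\mathrm{flux}_N .
\end{equation}

\paragraph{Part 2: one level.}
Stages with $\theta_N=0$ have no drop. Fix a level $\alpha$ and consider the stages with $\alpha/2<\theta_N\le\alpha$. They are consecutive, and those in which $\alpha$ is watched come first.

Suppose that $\alpha$ is watched in stage $N$. Then $\int_0^t(m_N-m_N^+)=0$ for every multiple $t\le\alpha$ of $\alpha/\lceil\sqrt N\rceil$. By \eqref{eq:drop}, $\mathrm{drop}_N\le\alpha/\sqrt N$. These drops sum to $O(\alpha)$.

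For each of the remaining stages we show that
\begin{equation}\label{eq:net}
\mathrm{drop}_N-\mathrm{gain}_N\le(\Pi_{2N}-\Pi_N)+(\theta_N-\theta_{2N})+\varepsilon_N,
\end{equation}
where $\sum_N\varepsilon_N=O(\alpha)$. If $A_N\neq\emptyset$, then $N\ge N_*$; as $\alpha$ is not watched, either $\sigma_N<\alpha/N^4$ or $\sigma_N>\alpha$. So there are three possibilities.
\begin{itemize}
\item $X\cap A_N=\emptyset$. Then $\theta_N=\theta_{2N}$ and $\mathrm{gain}_N=\mathrm{flux}_N$. By \eqref{eq:tele}, we can take $\varepsilon_N=0$.

\item $X\cap A_N\ne\emptyset$ and $\sigma_N<\alpha/N^4$. The set $A_N$ has at most $4N^2$ items, each of size at most $\sigma_N$. So $\mathrm{flux}_N\le\sum_Bx_B\,d(B\cap A_N)\le4N^3\sigma_N$, and we can take $\varepsilon_N=4\alpha/N$.

\item $X\cap A_N\ne\emptyset$ and $\sigma_N>\alpha$. Since $\mathrm{drop}_N\le\alpha$ and $\Pi_N\le\alpha$, we can take $\varepsilon_N=2\alpha$. This happens at most once for the level $\alpha$: any item of $X$ released later has size at least $\sigma_N$, and so raises $\theta$ above $\alpha$.
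\end{itemize}
These stages are consecutive, so both differences in \eqref{eq:net} telescope, each to at most $\alpha$. The level thus contributes $O(\alpha)$. Only levels $\alpha<2\min(1,d(X))$ occur, and summing over them proves the lemma.
\end{proof}

\begin{proof}[Proof of P3]
Add $c_1$ empty bins with $f_b=1$ and $h_b=h$. Form a network with an arc of capacity $d_ir_i$ from the source to each fluid item $i$, an arc of capacity $d_i$ from $i$ to each bin with $h_b<i$, and an arc of capacity $f_b$ from each bin to the sink. By Lemma~\ref{lem:fluid} and the max-flow min-cut theorem, some flow saturates the source arcs. Dividing by the sizes gives numbers $y_{ib}\in[0,1]$, equal to zero for $i\le h_b$, with
\[
\sum_by_{ib}=r_i\quad\text{for each fluid }i,\qquad\sum_id_iy_{ib}\le f_b\quad\text{for each }b.
\]
Since $y_{ib}\le1$, there is a set $Y_b$ with $|Y_b\cap[j]|=\lfloor\sum_{i\le j}y_{ib}\rfloor$ for all $j$. The sizes are nonincreasing, so summation by parts gives $d(Y_b)\le f_b$. Also $Y_b$ is disjoint from $[h_b]\supseteq R_b$. Put $Y_b$ into bin $b$.

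The shortfall on $[j]$ is at most the number of bins with $h_b<j$. For $j\le h$ there are none. If $j>h$, then $j>N_*^2$. Apart from the $c_1$ new bins, all bins with $h_b<j$ come from configurations active at the start of the first stage $N$ with $h_N<j$. There are at most $N<\sqrt j$ of these. Finally, $\sqrt j+c_1=O(j/N_*)=O(j/L)$.
\end{proof}

\subsection{The light items}

\begin{proof}[Proof of P4]
For each stage of Case (b), add $32$ empty bins with light room $1$. Call a bin \emph{late} if it is one of these, or if it is made during or after the stages of Case (b). The number $m$ of late bins satisfies $32\le m\le N_*+32\log_2N_*$.

\paragraph{Part 1: a fractional packing.}
Give each late bin the weight $1$. We maintain the following invariant. Every late bin and every active configuration carries a nonnegative combination of sets of light items. These sets fit in its light room, and their coefficients sum to its weight. In total, every light item $i$ is covered $r_i$ times.

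At first all the sets are empty. When items are released as light, add those lying in $B$ to every set carried by the active configuration $B$. This preserves the invariant.

Now consider a rounding. For each $t\in[0,1]$, the active configurations with light room at least $t$ consist of whole groups and part of one more group. Their total weight therefore falls by at most $32$, and the $32$ new bins make up for this. So we can redistribute the sets carried by the active configurations, assigning the largest sets to the largest rooms first and splitting coefficients when needed. Unused weight gets the empty set. The invariant holds again.

\paragraph{Part 2: an integral packing that ignores C1.}
For the light items, define nonnegative integers $r'_i$ by
\[
\sum_{\text{light }i\le j}r'_i=\Bigl\lfloor\sum_{\text{light }i\le j}r_i\Bigr\rfloor\qquad\text{for all }j.
\]
Form a classical instance with capacity $3$. It has $r'_i$ copies of each light item $i$, and one \emph{filler} of size $3-\ell_b$ for each late bin $b$.

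Part 1 gives a fractional packing of value $m$ for the fillers and the demands $r$. The prefix sums of $r'$ are at most those of $r$, so the demands $r'$ can be assigned fractionally to places held by items that are at least as large. Repetitions within a bin are allowed in the Gilmore--Gomory relaxation, so its value is at most $m$.

Theorem~\ref{thm:HR} gives a packing with $m+O(\log m)$ bins. No two fillers share a bin. Assign the items packed with the filler of $b$ to the light room of $b$. The other items have total size $O(\log m)=O(K)$, and Next Fit assigns them to $O(K)$ new unit bins.

\paragraph{Part 3: restoring C1.}
Start each bin with its rigid and fluid items, and insert its assigned light copies one at a time. Replace a copy of $i$ by the first item $i'\ge i$ that is not yet in the bin, or discard it if there is none. Sizes do not increase, so every bin remains a configuration.

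Let $j\le h$, and suppose that a copy of an item $i\le j$ is discarded or replaced by an item outside $[j]$. Then its bin contains all of $i,\dots,j$. By \eqref{eq:weight}, $j-i+1\le2Kg(j)$. So $i$ lies in the window of at most $2Kg(j)$ items that ends at $j$.

Every block meeting this window has width at most $Kg(j)$. The full blocks among them therefore have total width at most $4Kg(j)$. The short ones have distinct widths of the form $K2^a$, with total at most $2Kg(j)$. By \eqref{eq:light}, the window has at most $6\mu_0Kg(j)+1$ light copies, which bounds the number lost from $[j]$.

For $j>h$, a copy lost from $[j]$ is also lost from $[h]$, and $g(j)=g(h)$. Replacing $r$ by $r'$ loses less than one further copy.
\end{proof}

All of P1--P4 hold, and Theorem~\ref{thm:main} follows.

\section{$q$BP Lower Bounds}
\label{sec:lower}

\subsection{Packing one copy after another}

\begin{definition}
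A \emph{round-by-round packing} of $D$ is a sequence $P_1,P_2,\dots$ in which $P_q$ is a $q$BP packing, and $P_{q+1}$ arises from $P_q$ by adding one copy of every item to existing or new bins. We write $|P_q|$ for the number of bins.
\end{definition}

The packings of $\FFDq$ form such a sequence. So do those of any algorithm that receives the copies one after another, does not know $q$, and never moves an item.

\begin{theorem}\label{thm:online}
For infinitely many $n$ there is an instance $D$ with $n$ items and $\LP(D)=3$ such that every round-by-round packing satisfies $|P_q|\ge\OPT(D_q)+\Omega(\sqrt n)$ for infinitely many $q$.
\end{theorem}

\begin{proof}
Let $k$ be a large multiple of $6$, and let $t=k/2$. A \emph{split} is an ordered partition of $[k]$ into three classes of size $k/3$. For a vector $z$ and a class $C$, write $z(C)=\sum_{j\in C}z_j$.

\paragraph{Part 1: the splits.}
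We find a list of $R=\Theta(k)$ splits with two properties.
\begin{enumerate}
\item[(A)] If $u\in\mathbb R^k$ has sum $1$, and $u(C)\in\{0,1\}$ for all $3R$ classes $C$, then $u$ is a standard basis vector.
\item[(B)] If $z\in\mathbb Z_{\ge0}^k$ has sum $t$, then $\sum_C|z(C)-t/3|=\Omega(R\sqrt k)$.
\end{enumerate}
For each $j\ge2$, include a split that separates $1$ from $j$, and the split obtained from it by exchanging $1$ and $j$. Then include $c_2k$ independent uniformly random splits, where $c_2$ is a large constant.

The fixed splits force $u_j-u_1\in\{-1,0,1\}$ in (A). This leaves at most $3^k$ candidates $u$, each taking some value $\beta$ at least $k/3$ times. Suppose that at most one coordinate differs from $\beta$. Then two classes of any split have sum $\beta k/3$, which forces $\beta=0$, and $u$ is a basis vector.

Otherwise, choose two disjoint pairs of coordinates, each consisting of one value $\beta$ and one different value. With probability $\Omega(1)$, the first class of a random split contains exactly one member of each pair. Exchanges within the pairs preserve the distribution, and their four outcomes give at least three distinct sums for this class. So a random split excludes $u$ with probability $\Omega(1)$. For large $c_2$, a union bound gives (A) with probability more than $1/2$.

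For (B), pair each nonzero coordinate of $z$ with its own zero coordinate. Call a pair \emph{cut} if exactly one member lies in the first class $C$ of a random split. This has probability at least $4/9$. Hence, with probability at least $1/4$, the cut pairs carry at least a quarter of $\sum_jz_j^2\ge t$. Condition on the split up to exchanges within pairs. Then $z(C)-t/3$ is a constant plus $\frac12\sum\pm z_j$, with independent signs over the cut pairs. By symmetry and the Paley--Zygmund inequality, its absolute value is at least $\sqrt t/8$ with probability at least $3/32$. There are at most $4^k$ vectors $z$. For large $c_2$, Chernoff's bound and a union bound give (B) with probability more than $1/2$.

\paragraph{Part 2: the instance.}
The items are the $n=3R$ classes. For $j\in[k]$, let $B_j$ be the set of the $R$ classes containing $j$. Let $U$ be the span of the incidence vectors $\chi_{B_j}$. Every item lies in $k/3$ of the sets $B_j$, so $U$ contains the all-ones vector.

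Choose a rational vector $\eta\perp U$, with $\|\eta\|_1<1/(2R)$, that is not orthogonal to any $0/1$ vector outside $U$. Give item $i$ the size $d_i=1/R+\eta_i$. Then $d(B_j)=1$ and $d([n])=3$. Weight $3/k$ on every $B_j$ shows that $\LP(D)=3$.

Suppose that $d(B)=1$. Then $|B|=R$ and $\langle\eta,\chi_B\rangle=0$, so $\chi_B=\sum_ju_j\chi_{B_j}$ with $\sum_ju_j=1$. The coordinate of $\chi_B$ at a class $C$ is $u(C)$. By (A), the sets $B_j$ are the only full bins.

\paragraph{Part 3: the bound.}
Suppose that $|P_q|\le3q+E$ for all large $q$, where $E\ge0$ is an integer. Number the bins in the order of opening. Each bin eventually stops changing, and we consider its final content. For large $q$, the first $3q+E$ bins contain every item at least $q$ times, so their total unused space is at most $E$. There are only finitely many configurations, so all but finitely many bins are full.

Let $y_i(\tau)$ be the number of copies of $i$ in the first $\tau$ bins, minus $\tau/3$. For large $\tau$ we have $y_i(\tau)\ge-(E+2)/3$ for all $i$, and $\sum_id_iy_i(\tau)\le0$. The sizes differ by a factor of at most $3$, so $\|y(\tau)\|_1\le4R(E+2)$.

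For large $\tau$, the bins $\tau+1,\dots,\tau+t$ are full. By (B), $\|y(\tau+t)-y(\tau)\|_1=\Omega(R\sqrt k)$. Hence $E=\Omega(\sqrt k)=\Omega(\sqrt n)$. On the other hand, $\OPT(D_q)\le3q+O(1)$ by Theorem~\ref{thm:main}.
\end{proof}

\subsection{The number of copies needed for exact optimality}

Let $\kappa(D)$ be the least $q$ with $\OPT(D_q)=q\,\LP(D)$, and let $\kappa(n)$ be its maximum over instances with $n$ items. It is shown in \cite[Section 4]{BRS24} that
\[
n-1\le\kappa(n)\le2^{-n}(n+1)^{(n+1)/2}.
\]
We use the following result of Alon and V\~u \cite{AV}, proved by H{\aa}stad \cite{Hastad} when $m$ is a power of two. For every $m$ there is a function $\operatorname{sign}(\sum_iw_iz_i-t)$ from $\{-1,1\}^m$ to $\{-1,1\}$ such that every representation with integer weights has a weight of absolute value at least $m^{(1/2-o(1))m}$.

\begin{theorem}\label{thm:exact}
We have $\kappa(n)=n^{(1/2+o(1))n}$. The lower bound holds on instances with $\LP(D)<3$.
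\end{theorem}

\begin{proof}
Take $m=n-1$ and treat $-t$ as an $n$th weight. After negating some variables, we get $w\in\mathbb R_{\ge0}^n$ with $\langle w,z\rangle\ne0$ on $\{-1,1\}^n$. Every integer vector giving the same signs has an entry of absolute value at least $n^{(1/2-o(1))n}$. Let $\mathcal Z=\{z\in\{-1,1\}^n:\langle w,z\rangle<0\}$, and let
\[
\gamma=\max_{d\ge0,\ \sum_id_i=1}\ \min_{z\in\mathcal Z}\bigl(-\langle d,z\rangle\bigr)>0 .
\]
Let $d$ be a rational maximizer. Rounding $nd/\gamma$ to the nearest integer vector changes each inner product by at most $n/2$, so it preserves all signs. Therefore $1/\gamma\ge n^{(1/2-o(1))n}$.

Use the $d_i$ as sizes, with capacity $S=(1-\gamma)/2$. For $z\in\mathcal Z$, the set $\{i:z_i=1\}$ has size $(1+\langle d,z\rangle)/2\le S$, so it is a configuration. By the minimax theorem, some distribution on $\mathcal Z$ has $\mathbb E[-z_i]\le\gamma$ for all $i$. It covers every item with probability at least $S$, so $\LP(D)\le1/S$. The total size is $1$, so equality holds. This remains true if we delete the items of size zero and cut another item into pieces to restore the count $n$.

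Thus $\LP(D)=2/(1-\gamma)$, which is less than $3$ for large $n$. If $\OPT(D_q)=q\,\LP(D)$, then $q\,\LP(D)-2q=2q\gamma/(1-\gamma)$ is a positive integer. Hence $q\ge(1-\gamma)/(2\gamma)\ge n^{(1/2-o(1))n}$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

The rounding error in $q$BP need not be paid once per copy. For every $q$, an additive error of $O(\log(2\,\OPT(D)))$ is achievable in expected time polynomial in $q$ and the encoding length of $D$. No round-by-round algorithm has an additive error bounded by a function of $\OPT(D)$ alone. Closing the gap to the linear program entirely can take $n^{(1/2+o(1))n}$ copies.

Our constants are large, and a simple algorithm with a similar guarantee would be useful in practice. We have not addressed the cases of the $\FFDq$ bound left open in \cite{Baghel}. The largest value of $\OPT(D_q)-q\,\LP(D)$, over all $q$ and all $D$ with $\LP(D)\le\lambda$, lies between $\Omega(\sqrt{\log\lambda/\log\log\lambda})$ and $O(\log\lambda)$, and we do not determine its order. Finally, one may let item $i$ require its own number $q_i$ of copies. Lemma~\ref{lem:prefix} then fails in general, and we do not know whether an additive error depending only on $\OPT(D)$ is still possible.

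\begin{thebibliography}{99}

\bibitem{AV} N.~Alon and V.~H.~V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A} 79, 1997.

\bibitem{Baghel} D.~K.~Baghel. On the upper bound of the generalization of $\mathsf{FFD}$ to solve $q$BP for some special cases. arXiv:2607.10731, 2026.

\bibitem{BLS} D.~K.~Baghel, V.~E.~Levit and E.~Segal-Halevi. Fair division algorithms for electricity distribution. arXiv:2205.14531, 2022.

\bibitem{BRS24} D.~K.~Baghel, A.~Ravsky and E.~Segal-Halevi. $k$-times bin packing and its application to fair electricity distribution. \emph{SAGT}, 2024. Extended version: arXiv:2311.16742.

\bibitem{BRS26} D.~K.~Baghel, A.~Ravsky and E.~Segal-Halevi. Time and supply fairness in electricity distribution using $k$-times bin packing. arXiv:2605.12812, 2026.

\bibitem{BLV} N.~Bansal, A.~Laddha and S.~Vempala. A unified approach to discrepancy minimization. \emph{APPROX/RANDOM}, 2022.

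\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3, 1981.

\bibitem{DA} I.~Doron-Arad. Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447, 2026.

\bibitem{DKS} I.~Doron-Arad, A.~Kulik and H.~Shachnai. Bin packing with partition matroid can be approximated within $o(\mathrm{OPT})$ bins. Preprint, 2022.

\bibitem{Dosa} G.~D\'osa. The tight bound of First Fit Decreasing bin-packing algorithm is $\mathrm{FFD}(I)\le11/9\,\mathrm{OPT}(I)+6/9$. \emph{ESCAPE}, 2007.

\bibitem{EPR} F.~Eisenbrand, D.~P\'alv\"olgyi and T.~Rothvoss. Bin packing via discrepancy of permutations. \emph{SODA}, 2011.

\bibitem{Hastad} J.~H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.} 7, 1994.

\bibitem{HR} R.~Hoberg and T.~Rothvoss. A logarithmic additive integrality gap for bin packing. \emph{SODA}, 2017. arXiv:1503.08796.

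\bibitem{IK} O.~H.~Ibarra and C.~E.~Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM} 22, 1975.

\bibitem{KK} N.~Karmarkar and R.~M.~Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. \emph{FOCS}, 1982.

\bibitem{LRR} A.~Levy, H.~Ramadas and T.~Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. \emph{IPCO}, 2017.

\bibitem{LM} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{FOCS}, 2012.

\bibitem{OpenAI} OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

\bibitem{Ripatti} A.~Ripatti. Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601, 2026.

\bibitem{Rothvoss} T.~Rothvoss. Approximating bin packing within $O(\log\mathrm{OPT}\cdot\log\log\mathrm{OPT})$ bins. \emph{FOCS}, 2013.

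\bibitem{Ryser} H.~J.~Ryser. Combinatorial properties of matrices of zeros and ones. \emph{Canad. J. Math.} 9, 1957.

\end{thebibliography}
\end{document}
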